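# How much of the lattice does closure computation need? A threshold at separating sets of size two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van der Gaag, Baioletti and Bolt speed up closure computation for independence relations by storing triplets in the lattice of their separating sets. We determine how much of this lattice is needed by procedures that obtain each new triplet from a bounded number of stored ones. If all starting triplets have at most one separating variable, then every semi-graphoid consequence can be derived by combining two triplets at a time, using only the lattice elements of the starting triplets and of the consequence itself. With two separating variables, a constant fraction of the lattice can be unavoidable. For each $n\geq 15$, we construct fewer than $10n$ such triplets over $n$ variables, together with a marginal independence that follows from them. Any derivation of this independence that draws graphoid consequences from at most $r\le n-13$ triplets at a time visits at least $2^{n-13-r}$ lattice elements and reaches level $n-13-r$ or higher. For a second family of starting sets, even arbitrary probabilistically sound rules with $r$ antecedents must reach level $(n-1)/(2r+2)$ or higher.

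*Keywords:* Independence relations, Lattice-based partitioning, Fast-closure computation, Low-order independence, Lower bounds

## 1. Introduction

An independence relation is usually specified by a starting set of statements, called triplets, from which its other statements follow by the semi-graphoid rules [8]. Studený [13] showed how to compute a basis of maximal triplets for such a relation. His method was developed further [1,5] into what is now called fast-closure computation.

Van der Gaag, Baioletti and Bolt [14] accelerated this computation by filing each triplet under its separating set in the lattice of subsets of the $n$ variables. They proved that the separating set of a new triplet is contained in the union of those of its two parents, which limits how fast a computation can climb in the lattice. They also reported a run in which the occupied part of the lattice shrinks to its least element. These findings suggest a further economy. When the starting triplets and the triplet of interest all lie low in the lattice, one might hope to leave out its higher levels, or at least most of its elements. This setting is a natural one, as independences with small separating sets are the ones most reliably established from data [15].

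We show that the answer changes between one and two separating variables. Call the size of a triplet's separating set its *order*.

- For starting triplets of order at most one, a semi-graphoid consequence needs no lattice elements other than its own and those of the starting set (Theorem 3). This holds even though the fast-closure basis may occupy exponentially many elements.
- For starting triplets of order at most two, deriving one marginal independence can require $\Omega(2^n)$ elements and level $n-O(1)$. The bound holds for every procedure that draws semi-graphoid or graphoid consequences from a fixed number of stored triplets at a time (Theorem 8). As the lattice has $2^n$ elements, it is optimal up to a constant factor.
- For order two, a level linear in $n$ can remain necessary if all probabilistically sound rules with a fixed number of antecedents are admitted (Theorem 11).

The closest earlier lower bound is by Matúš [7], who constructed a starting set that requires $2^{n-2}-1$ successive applications of the semi-graphoid rules. Our main construction shares with his the idea of forcing an exponentially long inference. Length alone does not bound the part of the lattice used, however, since one element can hold exponentially many triplets. On the positive side, Geiger, Paz and Pearl [3] axiomatised marginal independence without leaving order zero. Our first result gives a counterpart at order one, for semi-graphoid derivability. Studený [11] proved that no finite system of rules captures all probabilistic consequences. Our last result concerns consequences that the semi-graphoid rules do capture, and shows that no finite sound system obtains them all at bounded order.

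Section 2 fixes the notation and the model of derivation. Section 3 treats order one, and Section 4 presents the main construction for order two. Section 5 addresses arbitrary sound rules, and Section 6 concludes.

## 2. Preliminaries

We largely follow the notation of [14]. Let $V$ be a set of $n$ discrete variables. Juxtaposition denotes union, and a variable is identified with its singleton set. A *triplet* $\theta=\langle A,B\mid C\rangle$ consists of pairwise disjoint subsets of $V$ with $A,B\neq\varnothing$. We call $A,B$ its *arguments* and $C$ its *separating set*, and write $X=ABC$ and $\theta^T=\langle B,A\mid C\rangle$. The triplet is *elementary* if $|A|=|B|=1$. Its *order* is $|C|$, and the order of a triplet set is the largest order of its members. The set of all triplets is $V^{(3)}$.

In the lattice $\mathcal L$ of subsets of $V$, the triplet $\theta$ is stored at the element $\mathcal L(C)$, on *level* $|C|$. We write $[M;Z]=\{K: M\subseteq K\subseteq Z\}$ and call $[C;X]$ the *box* of $\theta$.

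**Definition 1.** The *semi-graphoid closure* of a triplet set is its closure under G1–G4 below. Its *graphoid closure* is its closure under G1–G5.

- G1: $\langle A,B\mid D\rangle$ yields $\langle B,A\mid D\rangle$.
- G2: $\langle A,B_1B_2\mid D\rangle$ yields $\langle A,B_1\mid D\rangle$.
- G3: $\langle A,B_1B_2\mid D\rangle$ yields $\langle A,B_1\mid DB_2\rangle$.
- G4: $\langle A,B_1\mid D\rangle$ and $\langle A,B_2\mid DB_1\rangle$ yield $\langle A,B_1B_2\mid D\rangle$.
- G5: $\langle A,B_1\mid DB_2\rangle$ and $\langle A,B_2\mid DB_1\rangle$ yield $\langle A,B_1B_2\mid D\rangle$.

Let $\theta_i=\langle A_i,B_i\mid C_i\rangle$ and $X_i=A_iB_iC_i$. We say that $\theta_1$ is *g-included* in $\theta_2$, written $\theta_1\sqsubseteq\theta_2$, if $C_2\subseteq C_1\subseteq X_2$ and, possibly after transposing $\theta_2$, also $A_1\subseteq A_2$ and $B_1\subseteq B_2$. This is equivalent to derivability by G1–G3 [1]. We write ${\downarrow}T$ for the set of triplets that are g-included in a member of $T$.

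If $C_1\subseteq X_2$ and $C_2\subseteq X_1$, then
$$gc(\theta_1,\theta_2)=\langle A_1\cap A_2,\ (B_2\setminus C_1)\cup(B_1\cap X_2)\mid C_1\cup(A_1\cap C_2)\rangle ,$$
provided that both arguments are non-empty. This triplet is in the semi-graphoid closure of $\{\theta_1,\theta_2\}$.

The fast-closure algorithm starts with $J_0=J$. It forms $J_{i+1}$ by adding to $J_i$ the results of $gc$ on all pairs of members and their transposes, and then removing redundant triplets. The sets ${\downarrow}J_i$ increase until they equal the semi-graphoid closure of $J$. The final set, the *fast-closure basis*, consists of the maximal triplets of the closure, up to transposition [1,13,14].

Our bounds apply to a much wider class of procedures.

**Definition 2.** An *$r$-ary derivation* of $\theta$ from $J$ is a sequence of triplets that ends in $\theta$, in which each triplet belongs to $J$ or follows from at most $r$ earlier ones. In a *semi-graphoid* or *graphoid* derivation, "follows" means membership of the corresponding closure of these earlier triplets. In a *probabilistic* derivation, it means validity in every discrete distribution in which they are valid. A derivation *visits* $\mathcal L(C)$ if one of its triplets has the separating set $C$.

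Triplets that are formed only within a single step are not counted. A run of the fast-closure algorithm is a binary semi-graphoid derivation, whatever strategy is used for selecting pairs or discarding triplets.

We shall use the following description of closures by elementary triplets, due to Matúš [6] and, for graphoids, to Peña [9, Lemmas 1–3].

**Lemma 1.** *The elementary triplets in the semi-graphoid closure of $T$ form the smallest set that contains the elementary triplets of ${\downarrow}T$ and is closed under G1 and*

- E1: *$\langle x,a\mid K\rangle$ and $\langle x,b\mid Ka\rangle$ yield $\langle x,b\mid K\rangle$ and $\langle x,a\mid Kb\rangle$.*

*For the graphoid closure, the same holds with the additional rule*

- E2: *$\langle x,a\mid Kb\rangle$ and $\langle x,b\mid Ka\rangle$ yield $\langle x,a\mid K\rangle$ and $\langle x,b\mid K\rangle$.*

*Either closure contains $\langle a_1\cdots a_p,b_1\cdots b_q\mid C\rangle$ if and only if it contains the $pq$ triplets $\langle a_i,b_j\mid Ca_1\cdots a_{i-1}b_1\cdots b_{j-1}\rangle$.*

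## 3. Starting sets of order one

We call an application $gc(\theta_1,\theta_2)$ *stationary* if $A_1\cap C_2=\varnothing$, so that its result is stored at the same lattice element as $\theta_1$. At order one, the stationary applications already produce all elementary consequences.

**Proposition 2.** *Let $T$ have order at most one. Suppose that ${\downarrow}T$ contains the results of all stationary applications of $gc$ to members of $T$ and their transposes. Then ${\downarrow}T$ contains every elementary triplet of the semi-graphoid closure of $T$.*

*The same holds for the graphoid closure if, in addition, ${\downarrow}T$ contains every triplet of order zero in the graphoid closure of two members of $T$.*

**Proof.** By Lemma 1, it suffices to show that ${\downarrow}T$ is closed under E1 and, for the second claim, under E2.

For E1, let $\langle x,a\mid K\rangle\sqsubseteq\theta_1$ and $\langle x,b\mid Ka\rangle\sqsubseteq\theta_2$. Here $\theta_1,\theta_2$ are members of $T$, transposed so that $x\in A_1\cap A_2$, $a\in B_1$ and $b\in B_2$. We have $C_1\subseteq K\subseteq X_2$ and $C_2\subseteq Ka\subseteq X_1$.

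Suppose first that $A_1\cap C_2=\varnothing$. Then $gc(\theta_1,\theta_2)$ is stationary, with $x$ in its first argument and $a,b$ in its second. It involves every variable of $X_1\cap X_2$, since such a variable lies in $C_1$, in $B_1\cap X_2$, or in $A_1\cap(A_2\cup B_2)$. It therefore g-includes $\langle x,ab\mid K\rangle$, and hence both conclusions of E1.

Otherwise $C_2$ consists of a single variable of $A_1$. Then $a\notin C_2$, so that $\langle x,b\mid K\rangle\sqsubseteq\theta_2$. If $a\in B_2$, then also $\langle x,a\mid Kb\rangle\sqsubseteq\theta_2$. If $a\in A_2$, we use that $B_1\cap C_2=\varnothing$. The previous paragraph, with $x$ and $a$ exchanged, shows that $gc(\theta_1^T,\theta_2)$ is stationary and g-includes $\langle a,xb\mid K\rangle$. It thus g-includes $\langle x,a\mid Kb\rangle$.

For E2, let $\langle x,a\mid Kb\rangle\sqsubseteq\theta_1$ and $\langle x,b\mid Ka\rangle\sqsubseteq\theta_2$, transposed as before. If $b\notin C_1$, then $\langle x,a\mid K\rangle\sqsubseteq\theta_1$, and E1 supplies the other conclusion. The case $a\notin C_2$ is symmetric. In the remaining case, $C_1=\{b\}$ and $C_2=\{a\}$. Put
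$$X=xabK,\qquad A=A_1\cap A_2\cap X,\qquad B=B_1\cap X,\qquad R=X\setminus AB .$$
The set $R$ consists of $b$ and of variables from $A_1\setminus A_2$, so $R\subseteq B_2$. As $a\in B$, we find $\langle A,B\mid R\rangle\sqsubseteq\theta_1$ and $\langle A,R\mid B\rangle\sqsubseteq\theta_2$. By G5 and the additional assumption, $\langle A,BR\mid\varnothing\rangle\in{\downarrow}T$. This triplet g-includes both conclusions of E2. □

An arbitrary consequence requires just one further lattice element.

**Theorem 3.** *Let $J$ have order at most one, and let $\mathcal S$ be its family of separating sets. Every triplet $\theta=\langle A,B\mid C\rangle$ in the semi-graphoid closure of $J$ has a binary semi-graphoid derivation with all separating sets in $\mathcal S\cup\{C\}$. The same holds for graphoid closures and derivations if $\varnothing$ is added to $\mathcal S$.*

**Proof.** Let $T$ be the set of triplets that have a binary derivation with all separating sets in $\mathcal S$. It satisfies the assumptions of Proposition 2. We fix $C$ and use induction on $|AB|$.

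Choose $a\in A$ and $b\in B$. By Proposition 2, $\langle a,b\mid X\setminus ab\rangle$ is g-included in some $\theta_1\in T$ with $a\in A_1$ and $b\in B_1$. Thus $C_1\subseteq X\subseteq X_1$. Since $|C_1|\le1$, we may assume that $C_1\cap B=\varnothing$, by transposing both triplets if necessary. Then $B$ is the union of $B'=B\cap A_1$ and $B''=B\cap B_1$. With $A'=A\cap A_1$, we have
$$\langle B'',A'B'\mid C\cup(A\setminus A')\rangle\sqsubseteq\theta_1 .$$

We first derive $\eta=\langle B'',AB'\mid C\rangle$. If $A'=A$, then $\eta$ is the displayed triplet. Otherwise, the induction hypothesis applies to $\langle B'',A\setminus A'\mid C\rangle$, which omits $a$. By G4, $\eta$ follows from this triplet and $\theta_1$ in one binary step.

If $B'=\varnothing$, then $\theta=\eta^T$. Otherwise, the induction hypothesis applies to $\langle A,B'\mid C\rangle$, which omits $b$. Since $\langle A,B''\mid CB'\rangle\sqsubseteq\eta$, one more binary step gives $\theta$. □

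For a starting set of order one, the fast-closure algorithm can thus be restricted to stationary applications. It then uses at most $n+1$ lattice elements. By Proposition 2 and Lemma 1, its output decides semi-graphoid implication of any $\langle A,B\mid C\rangle$ through $|A|\cdot|B|$ searches for a g-including triplet. The saving can be exponential.

**Example 1.** Let $J$ consist of the triplets $\langle v_1\cdots v_{i-1},v_{i+1}\cdots v_n\mid v_i\rangle$ for $1<i<n$. Its closure is the separation relation of the path $v_1,\dots,v_n$ [8]. Each triplet of this relation with separating set $\{v_i\}$ is in ${\downarrow}J$, so the restricted algorithm adds nothing.

Now take a non-empty set $C$ of even-indexed interior variables, and assign the segments of the path that remain after removing $C$ alternately to $A$ and $B$. Every variable of $C$ has a neighbour in both arguments, so $\langle A,B\mid C\rangle$ is maximal. The fast-closure basis therefore occupies at least $2^{\lfloor (n-1)/2\rfloor}-1$ lattice elements.

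## 4. Starting sets of order two

We now construct a starting set that forces the separating set of a derived triplet to run through a Gray code. The reflected Gray code suits this purpose because each of its moves is conditional on the presence of at most one variable. The absence of variables can be tested at no cost in order, by leaving them out of a starting triplet.

### 4.1. Constructing the starting set

Let $n\ge15$ and $m=n-13$. The set $V$ consists of

- the *data variables* $U=\{u_1,\dots,u_m\}$;
- the *control variables* $z_j,w_j$, with the index $j$ taken modulo 5;
- three further variables $t,y,y'$.

Let $N=2^m-1$, and let $K_0=\{u_m\},K_1,\dots,K_N=\varnothing$ list the subsets of $U$ in the reverse of the reflected Gray order. We call $s$ the *position* of $K_s$. Two standard properties of this order are needed [4, Section 7.2.1.1].

- (R1) Two sets are consecutive if and only if they differ in exactly one variable $u_k$, where either $k=1$ or $u_{k-1}$ is the lowest-indexed member of both.
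- (R2) For $r\le m$, the sets with a given intersection with $\{u_{r+1},\dots,u_m\}$ occupy $2^r$ consecutive positions.

For $I\subseteq U$, we classify the subsets of $U$ by their lowest-indexed member in $I$. The classes, called *pieces*, are the intervals
$$[u_i;\,U\setminus\{u_h\in I:h<i\}]\quad(u_i\in I)\qquad\text{and}\qquad[\varnothing;\,U\setminus I].$$
We use five such partitions, called *phases*. Each piece is given a *flip set* $F$, which is empty except as stated in the following table.

| Phase | $I$ | Non-empty flip sets |
|---|---|---|
| 0 | odd-indexed variables | none |
| 1 | $\varnothing$ | $\{u_1\}$ for the only piece |
| 2 | $U$ | $\{u_{i+1}\}$ for the piece of $u_i$, with $i<m$ odd |
| 3 | even-indexed variables | none |
| 4 | $U$ | $\{u_{i+1}\}$ for the piece of $u_i$, with $i<m$ even |

A piece $P$ with flip set $F$ is in turn partitioned into the *blocks* $\{K,KF\}$, where $K\in P$ and $K\cap F=\varnothing$. A block has one or two members.

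**Lemma 4.** *(i) The blocks with two members, over all phases, are exactly the pairs $\{K_s,K_{s+1}\}$.*

*(ii) The two members of such a block of phase $j$ lie in different pieces of phase $j+1$.*

**Proof.** Part (i) restates (R1). For (ii), exactly one member of a block of phase 1 contains $u_1$, so phase 2 separates the two. In a block $\{K,Ku_{i+1}\}$ of phase 2, the lowest-indexed variable is $u_i$, with $i$ odd. Hence $u_{i+1}$ is the lowest even-indexed member of the larger set, and it is absent from the smaller one. Phase 3 therefore separates them. The same argument, with the parities exchanged, applies to phases 4 and 0. □

For each piece $P=[M;Z]$ of phase $j$, with flip set $F$ and $S=Z\setminus MF$, we define two *links*:
$$d_j(P)=\langle z_jS,\ w_{j-1}F\mid w_jM\rangle,\qquad e_j(P)=\langle z_jw_jS,\ z_{j+1}w_{j+1}F\mid z_{j-1}M\rangle .$$
As $|M|\le1$, links have order at most two. For each block $Q=\{K,KF\}$ of phase $j$, we define two *tokens*:
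$$\delta_j(Q)=\langle z_j,\ z_{j-1}w_{j-1}F\mid w_jK\rangle,\qquad \varepsilon_j(Q)=\langle z_j,\ z_{j-1}z_{j+1}w_{j+1}F\mid w_jK\rangle .$$
Finally, let $V_0=V\setminus yy'$. Define $f:V_0\to V_0$ by $f(z_0)=z_1$, $f(t)=z_0$, and $f(v)=t$ otherwise. Note that $f(f(v))\ne v$ for all $v$.

**Definition 3.** The starting set $J^{(n)}$ consists of

1. all links;
2. the token $\varepsilon_0(\{K_0\})=\langle z_0,z_4z_1w_1\mid w_0u_m\rangle$;
3. the *small triplets*, which are $\langle z_1,w_0\mid\varnothing\rangle$ and, for each $v\in V_0$,
$$\langle v,y\mid f(v)\rangle,\qquad\langle v,y'\mid f(v)\rangle,\qquad\langle y,y'\mid v\rangle;$$
4. the triplets $\langle v,V_0\setminus v\mid yy'\rangle$ for $v\in V_0$.

The *goal* is the triplet $\gamma=\langle z_0,z_1\mid\varnothing\rangle$.

The set $J^{(n)}$ has order two. There are $3m+5$ pieces, so it has $2(3m+5)+2+4(m+11)=10n-74$ members. The triplets involving $y$ or $y'$ serve only to make the closure collapse once the goal has been reached.

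**Proposition 5.** *The semi-graphoid closure of $J^{(n)}$ is $V^{(3)}$. In particular, it contains $\gamma$.*

**Proof.** For $L\subseteq U$, put $\sigma_j(L)=\langle z_j,z_{j-1}\mid w_{j-1}w_jL\rangle$. Suppose that $\sigma_j(L)$ has been derived. Let $Q=\{K,KF\}$ and $P$ be the block and the piece of phase $j$ that contain $L$.

Applying G4 to $\langle z_j,w_{j-1}(L\setminus K)\mid w_jK\rangle\sqsubseteq d_j(P)$ and $\sigma_j(L)$, followed by G2, gives $\langle z_j,z_{j-1}\mid w_jK\rangle$. Applying G4 to this triplet and $\langle z_j,z_{j+1}w_{j+1}F\mid z_{j-1}w_jK\rangle\sqsubseteq e_j(P)$ gives $\varepsilon_j(Q)$. This token g-includes $\sigma_{j+1}(L')$ for each $L'\in Q$.

The starting token g-includes $\sigma_1(K_0)$. Taking $L'=L$ lets us pass through all phases, and Lemma 4(i) lets us move from $K_s$ to $K_{s+1}$. We thus arrive at $\varepsilon_0(\{\varnothing\})$, which g-includes $\langle z_1,z_0\mid w_0\rangle$. Together with $\langle z_1,w_0\mid\varnothing\rangle$, this gives $\gamma$.

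From $\gamma$ and $\langle z_0,y\mid z_1\rangle$ we get $\langle y,z_0\mid\varnothing\rangle$. The triplets $\langle v,y\mid f(v)\rangle$ then give $\langle y,t\mid\varnothing\rangle$, and next $\langle y,v\mid\varnothing\rangle$ for all $v\in V_0$. The same holds for $y'$.

With $\langle y,y'\mid v\rangle$ we obtain $\langle y,vy'\mid\varnothing\rangle$, and hence $\langle y,y'\mid\varnothing\rangle$ and $\langle v,y\mid y'\rangle$. Two applications of G4 now give $\langle v,yy'\mid\varnothing\rangle$ and $\langle v,V\setminus v\mid\varnothing\rangle$. These last triplets allow us to add the variables of $V_0$ one at a time to the second argument of $\langle y,y'\mid\varnothing\rangle$, which gives $\langle y,V\setminus y\mid\varnothing\rangle$. The closure thus contains all elementary triplets, and equals $V^{(3)}$ by Lemma 1. □

**Example 2.** For $m=3$, the sets $K_0,\dots,K_7$ are
$$u_3,\quad u_1u_3,\quad u_1u_2u_3,\quad u_2u_3,\quad u_2,\quad u_1u_2,\quad u_1,\quad\varnothing .$$
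The piece $[u_1;U]$ of phase 2 has the links $\langle z_2u_3,w_1u_2\mid w_2u_1\rangle$ and $\langle z_2w_2u_3,z_3w_3u_2\mid z_1u_1\rangle$. They insert $u_2$ into the separating set in the move from $K_1$ to $K_2$, and remove it in the move from $K_5$ to $K_6$.

### 4.2. Excluding shortcuts

We have to show that the route just described cannot be bypassed. For $0\le s<N$, let $H_s$ consist of

- all links and all small triplets;
- all triplets with the separating set $yy'$;
- all tokens whose block is contained in $\{K_0,\dots,K_s\}$.

Then $J^{(n)}\subseteq H_0\subseteq\dots\subseteq H_{N-1}$. Moreover $\gamma\notin{\downarrow}H_s$, as the only member of $H_s$ of order zero is $\langle z_1,w_0\mid\varnothing\rangle$.

Let $H_s^-$ be obtained from $H_s$ by deleting the links whose flip set consists of the variable in which $K_s$ and $K_{s+1}$ differ. Without these links, nothing new can be derived.

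**Proposition 6.** *For $0\le s<N$, the set ${\downarrow}H_s^-$ is closed under G1–G5.*

**Proof.** Closure under G1–G3 is immediate. Consider an application of G4 or G5, written as in Definition 1, with both premises in ${\downarrow}H_s^-$. For each premise we choose a *host*, that is, a member of $H_s^-$ that g-includes it.

Put $W=DB_1$ for G4 and $W=DB_1B_2$ for G5. Then $W\cap A=\varnothing$, and each premise $\langle A,B\mid E\rangle$ satisfies
$$E\subseteq W\subseteq EB. \tag{1}$$
Consequently, *$W$ and $WA$ both lie in the box of each host*. Also, $A$ lies within one argument of each host. We make two further observations.

(a) If the hosts have the same separating set $C$, then $C\subseteq D$. Indeed, the second premise gives $C\subseteq DB_1$, and the first gives $C\cap B_1=\varnothing$.

(b) If one triplet hosts both premises, it g-includes the conclusion. This follows from (a), since $B_1$ and $B_2$ both lie in the argument opposite to $A$.

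We now distinguish cases by the kinds of host.

*Case 1: a host has the separating set $yy'$.* Then $y,y'\in W$, so the other host involves both variables. It is not of the form $\langle y,y'\mid v\rangle$, because $A\cap W=\varnothing$. Hence it has the separating set $yy'$ as well. By (a), the conclusion is g-included in $\langle A,B_1B_2(D\setminus yy')\mid yy'\rangle\in H_s^-$.

*Case 2: both hosts are small.* Small triplets are elementary, so the premises equal their hosts up to transposition. For G4, the first premise has lower order than the second, and must be $\langle z_1,w_0\mid\varnothing\rangle$ or its transpose. The second then has the form $\langle z_1,\cdot\mid w_0\rangle$ or $\langle w_0,\cdot\mid z_1\rangle$, and no small triplet or transpose has this form. For G5, we would need two small triplets on the same three variables with different separating sets, which requires $f(f(v))=v$ for some $v$. This case therefore does not occur.

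The remaining cases use the following table.

| Triplet | Control variable in the separating set | All control variables involved |
|---|---|---|
| $d_j$ | $w_j$ | $z_j,\ w_{j-1},w_j$ |
| $\delta_j$ | $w_j$ | $z_{j-1},z_j,\ w_{j-1},w_j$ |
| $e_j$ | $z_{j-1}$ | $z_{j-1},z_j,z_{j+1},\ w_j,w_{j+1}$ |
| $\varepsilon_j$ | $w_j$ | $z_{j-1},z_j,z_{j+1},\ w_j,w_{j+1}$ |

*Case 3: one host is small, and the other is a link or a token.* Then $W$ contains a control variable, and $WA$ contains none of $t,y,y'$. Inspection of the small triplets leaves the possibilities
$$(W,A)=(z_1,z_0),\quad (z_1,w_0),\quad (w_0,z_1).$$
If $W=\{z_1\}$, the other host is a link $e_2(P)$, which involves neither $z_0$ nor $w_0$. If $W=\{w_0\}$, the other host has the separating set $\{w_0\}$ and involves $z_1$. It must be $\varepsilon_0(\{\varnothing\})$, which is not in $H_s$ because $s<N$. This case does not occur either.

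From now on, the hosts are distinct links or tokens. As their boxes meet, each involves the separating control variable of the other. The table gives the following restrictions.

- Hosts $e_j$ and $e_k$ require both $j-k$ and $k-j$ to be in $\{0,1,2\}$ modulo 5, so $j=k$.
- A host $e_j$ and a host separated by $w_k$ require $k\in\{j,j+1\}$. The latter host must involve $z_{j-1}$, so it is $\delta_j$ or $\varepsilon_j$.
- Hosts separated by $w_j$ and $w_k$ with $j\neq k$ require $k=j\pm1$. Taking $k=j+1$, the first is $\varepsilon_j$ and the second is $d_{j+1}$ or $\delta_{j+1}$.

Furthermore, $W\cap U$ lies in the piece of any hosting link and in the block of any hosting token. As the pieces of a phase are disjoint, the hosts cannot both be links. Two cases remain.

*Case 4: one host is a token of a block $Q=\{K,KF\}$ of phase $j$. The other is a token of the same phase and block, or a link of the phase-$j$ piece $P\supseteq Q$.*

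Suppose that $A$ lies in the second argument of the first token. By (1), the premise hosted by this token is $\langle A,z_j\mid W\setminus z_j\rangle$. The first argument of the other host contains $z_j$ and is contained in $z_jw_jS$, which is disjoint from $A$. So $A$ lies in its second argument. As $W$ is in its box, it g-includes this premise too, and (b) applies.

Otherwise $A=\{z_j\}$. Consider a premise $\langle z_j,B\mid E\rangle$ that is hosted by a link. Since $W$ is in the box of the token, $w_jK\subseteq W$ and $W\cap U\subseteq KF$. The set $B$ lies in the second argument of the link, and hence is disjoint from $w_jK$. By (1), we find $w_jK\subseteq E$ and $E\cap U\subseteq KF$. The table now shows that the premise is g-included in $\delta_j(Q)$ if the link is $d_j(P)$, and in $\varepsilon_j(Q)$ if it is $e_j(P)$.

We may thus take both hosts to be phase-$j$ tokens of $Q$. By (a), $w_jK\subseteq D$. The conclusion has first argument $\{z_j\}$ and involves the same variables as the second premise. It is therefore g-included in the token that hosts that premise.

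*Case 5: one host is $\varepsilon_j(Q)$, and the other is of the form $d_{j+1}$ or $\delta_{j+1}$.*

The sets $L=W\cap U$ and $WA\cap U$ both lie in $Q$ and in a single piece of phase $j+1$. By Lemma 4(ii) they are equal, so $A$ contains no data variable. The control variables common to both hosts are among $z_j,z_{j+1},w_j,w_{j+1}$, and the last two belong to $W$. As $z_j$ and $z_{j+1}$ lie in different arguments of $\varepsilon_j(Q)$, the set $A$ is $\{z_j\}$ or $\{z_{j+1}\}$.

If $A=\{z_j\}$, the other host is a token $\delta_{j+1}$. By (1), its premise is $\langle z_j,z_{j+1}\mid w_jw_{j+1}L\rangle$. This triplet is g-included in $\varepsilon_j(Q)$, so (b) applies.

If $A=\{z_{j+1}\}$, the premise hosted by $\varepsilon_j(Q)$ is $\langle z_{j+1},z_j\mid w_jw_{j+1}L\rangle$. It is g-included in $\delta_{j+1}(Q')$, where $Q'$ is the block of phase $j+1$ that contains $L$. We claim that this token is in $H_s^-$. If the other host is a token, it is $\delta_{j+1}(Q')$ itself. Suppose that it is a link. Since $L\in Q$ has position at most $s$, Lemma 4(i) shows that the claim can fail only if $Q'=\{K_s,K_{s+1}\}$. But then the link is one of those deleted from $H_s$. This proves the claim. We can now replace the host $\varepsilon_j(Q)$ by $\delta_{j+1}(Q')$, after which (b) or Case 4 applies. □

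A step that combines $r$ triplets has at most $r$ flip sets at its disposal. This limits its progress along the Gray code.

**Lemma 7.** *Let $r\geq1$, $s\geq 0$ and $s+2^r\le N$. Let $\theta=\langle A,B\mid C\rangle$ be in the graphoid closure of at most $r$ triplets from ${\downarrow}H_s$. Then $\theta\in{\downarrow}H_{s+2^r-1}$. If moreover $\theta\notin{\downarrow}H_s$, then the position of $C\cap U$ is among $s,\dots,s+2^r-1$.*

**Proof.** Choose hosts in $H_s$ for the given triplets. The $2^r+1$ sets $K_s,\dots,K_{s+2^r}$ are distinct, so the moves between them change at least $r+1$ different variables. Hence there is a $p$ with $s\le p<s+2^r$ such that the variable changed between $K_p$ and $K_{p+1}$ is not in the flip set of any hosting link. All hosts then belong to $H_p^-$, and Proposition 6 gives $\theta\in{\downarrow}H_p^-\subseteq{\downarrow}H_{s+2^r-1}$.

If $\theta\notin{\downarrow}H_s$, it is g-included in a token from $H_p\setminus H_s$. The block of this token contains $C\cap U$, and by Lemma 4(i) it lies within $\{K_s,\dots,K_p\}$. □

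### 4.3. The lower bound

We can now state our main result.

**Theorem 8.** *Let $n\ge15$, $m=n-13$ and $2\le r\le m$. The set $J^{(n)}$ has order two and fewer than $10n$ members, and its semi-graphoid closure contains $\gamma$. Every $r$-ary graphoid derivation of $\gamma$ from $J^{(n)}$ contains, for each $Y\subseteq\{u_{r+1},\dots,u_m\}$, a triplet whose separating set $C$ satisfies*
$$C\cap\{u_{r+1},\dots,u_m\}=Y .$$
*In particular, the derivation visits at least $2^{n-13-r}$ lattice elements, including one on level $n-13-r$ or higher.*

**Proof.** The statements about $J^{(n)}$ were established in Section 4.1. For $Y=\varnothing$, the goal itself is a triplet as required. For $Y\neq\varnothing$, property (R2) shows that the subsets of $U$ with intersection $Y$ occupy positions $s,\dots,s+2^r-1$ for some $s$. They do not include $K_N=\varnothing$, so $s+2^r\le N$.

Since $\gamma\notin{\downarrow}H_s$, the derivation has a first triplet outside ${\downarrow}H_s$. It is not a starting triplet, and so it follows from at most $r$ triplets in ${\downarrow}H_s$. By Lemma 7, its separating set is as required. □

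The theorem applies in particular to semi-graphoid derivations. Studený [12] proved that every probabilistic consequence of two triplets lies in their semi-graphoid closure. For $r=2$, the theorem therefore also covers every probabilistically sound replacement of the $gc$-operator.

For the fast-closure algorithm itself, a constant fraction of the lattice is occupied at one and the same time.

**Corollary 9.** *For $n\ge16$, the fast-closure algorithm on $J^{(n)}$ starts within levels 0, 1 and 2, and ends with all triplets at $\mathcal L(\varnothing)$. After some intermediate iteration, at least $2^{n-16}$ lattice elements are non-empty, even with all redundant triplets removed.*

**Proof.** By Proposition 5, the final basis consists of maximal triplets of $V^{(3)}$, all of which have order zero. Let $i$ be the last index with $J_i\subseteq{\downarrow}H_{N-1}$. We show that for each $q=0,\dots,2^{m-3}-1$, the set $J_i$ has a triplet whose separating set meets $U$ in one of $K_{8q},\dots,K_{8q+7}$.

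Put $s=8q+1$, and let $h$ be the first index with $J_h\not\subseteq{\downarrow}H_s$. Lemma 7 with $r=2$ gives $J_h\subseteq{\downarrow}H_{s+3}$, so $h\le i$. Choose $\theta\in J_h\setminus{\downarrow}H_s$. By the same lemma, the data part of its separating set has a position between $s$ and $s+3$.

Some $\theta'\in J_i$ g-includes $\theta$. A member of $H_{N-1}$ that g-includes $\theta'$ also g-includes $\theta$, so it lies outside $H_s$ and is a token. Its block contains the data parts of both separating sets. The position for $\theta'$ is thus between $s-1=8q$ and $s+4=8q+5$. □

This run ends like the one reported in [14, Table 5], with a single occupied element. Its first and last states give no indication of the part of the lattice that is needed in between.

## 5. Arbitrary sound derivation rules

With three or more antecedents, there are probabilistically sound rules that do not follow from G1–G4 [10,11]. We show that such rules cannot keep derivations low in the lattice either. The argument adapts the progress-measure method that Ben-Sasson and Wigderson [2] used for the width of resolution proofs.

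Let $m\ge2$, and let $V$ now consist of the $n=2m+1$ variables $x$, $U=\{u_1,\dots,u_m\}$ and $q_1,\dots,q_m$. The starting set $I^{(n)}$ consists of $\langle U,q_m\mid\varnothing\rangle$ and
$$\tau_i=\langle x(U\setminus u_i),\ q_i\mid u_iq_{i-1}\rangle,\qquad i=1,\dots,m,$$
where $q_0$ is omitted. This set has order two. Successive applications of G2–G4 give $\langle x,q_i\mid U\rangle$ for $i=1,\dots,m$. Together with $\langle U,q_m\mid\varnothing\rangle$, the last of these shows that $\langle x,q_m\mid\varnothing\rangle$ is in the semi-graphoid closure.

Let $\alpha,\beta$ be independent fair bits. We use four families of distributions, in which all variables that are not mentioned are constant.

| Distribution | Range | Non-constant variables |
|---|---|---|
| $\Pr_k$ | $1\le k\le m$ | $x=q_k=\dots=q_m=\alpha$ |
| $\Pr^a_k$ | $1\le k\le m$ | $q_k=\dots=q_m=\alpha$ |
| $\Pr^b_{k,l}$ | $1\le k\le l<m$ | $x=u_k=q_k=\dots=q_l=\alpha$ |
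| $\Pr^c_{i,k}$ | $1\le i<k\le m$ | $x=u_i=u_k=\alpha$, $\ q_i=\dots=q_{k-1}=\alpha\oplus\beta$, $\ q_k=\dots=q_m=\beta$ |

The last three families satisfy $I^{(n)}$. In each of them, $q_m$ is independent of $U$, and every $q_j$ is either a function of $(u_j,q_{j-1})$ or independent of $(x,U,q_{j-1})$. The distribution $\Pr_k$ violates $\tau_k$ and no other starting triplet.

Let $\mu(\theta)$ be the set of indices $k$ for which $\Pr_k$ violates $\theta$. For a consequence of low order, this set is either small or nearly complete.

**Lemma 10.** *Let $\theta=\langle A,B\mid C\rangle$ hold in every discrete distribution that satisfies $I^{(n)}$. Then $|\mu(\theta)|\le|C|$ or $|\mu(\theta)|\ge m-|C|$.*

**Proof.** We have $k\in\mu(\theta)$ exactly when $A$ and $B$ both meet $\{x,q_k,\dots,q_m\}$ and $C$ does not. Suppose that such a $k$ exists. Since $\Pr^a_k$ satisfies $\theta$, the arguments cannot both meet $\{q_k,\dots,q_m\}$. One of them therefore contains $x$, say $A$.

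Let $l$ be the largest index with $q_l\in B$. Let $h$ be the largest index with $q_h\in C$, or $h=0$ if there is none. Then $\mu(\theta)=\{h+1,\dots,l\}$.

If $u_k\in C$ for all $k\in\mu(\theta)$, then $|\mu(\theta)|\le|C|$. Otherwise, fix $k\in\mu(\theta)$ with $u_k\notin C$. We must have $l=m$. If not, then $C$ is constant and $x=q_l=\alpha$ under $\Pr^b_{k,l}$, which violates $\theta$.

We must also have $u_i\in C$ for all $1\le i\le h$. If not, then under $\Pr^c_{i,k}$ the set $C$ reveals exactly $\alpha\oplus\beta$. Given this value, $x=\alpha$ and $q_m=\beta$ are dependent, which again violates $\theta$. Hence $h\le|C|$ and $|\mu(\theta)|=m-h\ge m-|C|$. □

**Theorem 11.** *For odd $n\geq5$, every $r$-ary probabilistic derivation of $\langle x,q_m\mid\varnothing\rangle$ from $I^{(n)}$ contains a triplet of order at least $(n-1)/(2r+2)$.*

**Proof.** Let $c$ be the largest order in the derivation. We may assume that $c<m$. For a starting triplet, $|\mu|$ does not exceed its order, whereas $|\mu|=m$ for the last triplet. The first triplet $\theta$ with $|\mu(\theta)|>c$ thus follows from at most $r$ triplets with $|\mu|\le c$.

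A distribution that violates $\theta$ violates one of these triplets, so $|\mu(\theta)|\le rc$. Lemma 10 gives $|\mu(\theta)|\ge m-c$. Hence $c\ge m/(r+1)$. □

Together, Theorems 3 and 11 tell exactly at which levels the lattice can be cut off.

**Corollary 12.** *Fix $k\geq0$, and consider, over all $V$, the semi-graphoid consequences of order at most $k$ of starting sets of order at most $k$. If $k\le1$, all of them have binary semi-graphoid derivations within levels $0,\dots,k$. If $k\ge2$, there are no constants $r$ and $k'$ such that all of them have $r$-ary probabilistic derivations within levels $0,\dots,k'$.*

## 6. Concluding observations

We have determined how far the lattice representation of [14] can be reduced for starting sets of bounded order. At order one, the elements occupied by the starting set suffice to represent the semi-graphoid closure. This does not by itself make the computation polynomial, since a single element may still hold exponentially many triplets. From order two onwards, no pruning strategy and no graphoid operator of fixed arity can reduce the worst-case number of visited elements by more than a constant factor.

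Our lower bounds concern procedures that store triplets over the given variables. They do not address other representations, such as structural imsets. For arbitrary sound rules with three or more antecedents, we have bounded only the level that must be reached, and we leave open whether exponentially many elements are needed there as well. It would also be of interest to know what happens when all but one of the starting triplets have order at most one.

## References

[1] M. Baioletti, G. Busanello, B. Vantaggi, Conditional independence structure and its closure: inferential rules and algorithms, Int. J. Approx. Reason. 50 (2009) 1097–1114.

[2] E. Ben-Sasson, A. Wigderson, Short proofs are narrow – resolution made simple, J. ACM 48 (2001) 149–169.

[3] D. Geiger, A. Paz, J. Pearl, Axioms and algorithms for inferences involving probabilistic independence, Inf. Comput. 91 (1991) 128–141.

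[4] D.E. Knuth, The Art of Computer Programming, vol. 4A, Addison-Wesley, 2011.

[5] S. Lopatatzidis, L.C. van der Gaag, Concise representations and construction algorithms for semi-graphoid independency models, Int. J. Approx. Reason. 80 (2017) 377–392.

[6] F. Matúš, Ascending and descending conditional independence relations, in: Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes, vol. B, 1992, pp. 189–200.

[7] F. Matúš, Lengths of semigraphoid inferences, Ann. Math. Artif. Intell. 35 (2002) 287–294.

[8] J. Pearl, Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference, Morgan Kaufmann, 1988.

[9] J.M. Peña, Representing independence models with elementary triplets, arXiv:1612.01095.

[10] M. Studený, Semigraphoids are two-antecedental approximations of stochastic conditional independence models, in: Proceedings of the 10th Conference on Uncertainty in Artificial Intelligence, 1994; arXiv:1302.6847.

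[11] M. Studený, Conditional independence relations have no finite complete characterization, in: Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes, vol. B, 1992, pp. 377–396.

[12] M. Studený, Semigraphoids and structures of probabilistic conditional independence, Ann. Math. Artif. Intell. 21 (1997) 71–98.

[13] M. Studený, Complexity of structural models, in: Prague Stochastics '98, Prague, 1998, pp. 521–528.

[14] L.C. van der Gaag, M. Baioletti, J.H. Bolt, A lattice-based representation of independence relations for efficient closure computation, Int. J. Approx. Reason. 126 (2020) 272–289.

[15] M. Wienöbst, M. Liśkiewicz, Recovering causal structures from low-order conditional independencies, in: Proceedings of the 34th AAAI Conference on Artificial Intelligence, 2020.
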